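# How to Choose the Vertices to Make Convexity Cuts Converge in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual convergence proof for a cutting plane algorithm with convexity cuts requires that the cones from which the cuts are derived do not become arbitrarily flat. We show that, with a suitable choice of vertices, it suffices that one facet of each cone does not become flat. In dimension three this holds automatically. Hence, for a polytope in $\mathbf R^3$ and any positive tolerance, an explicit vertex rule makes Tuy's concavity cuts a finite method for concave minimization. No cut has to be modified or deleted. More generally, in $\mathbf R^3$ intersection cuts at suitable vertices converge to the convex hull of any closed subset of a polytope. For dimension four and higher only a conditional result is obtained.

**Key words:** Concave minimization, Concavity cut, Convexity cut, Finite convergence, Vertex selection

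## 1. Introduction

Let $\mathrm P=\{x\in\mathbf R^n\mid Ax\leqslant b\}$ be a polytope and let $\Omega\subseteq\mathbf R^n$ be closed. Many problems of global optimization have the form

$$\min\{\varphi(x)\mid x\in \mathrm P\cap\Omega\}. \tag{1}$$

A vertex $x_0\notin\Omega$ of P can be removed by a convexity cut (Tuy [16], Balas [1], Glover [5]). One takes a convex set K whose interior contains $x_0$ and no point of $\mathrm P\cap\Omega$. One also takes the cone defined by $n$ linearly independent constraints binding at $x_0$. The *intersection cut* passes through the points at which the edges of this cone leave K. In concave minimization K is a level set of the objective function, and the cut is called a concavity cut.

We call a cutting plane algorithm *pure* if every cut is derived from such a cone at a vertex of the current polytope, and all constraints and cuts are kept. Whether such an algorithm can be made to converge is an old question. For concave minimization with a positive tolerance it is finite if the normalized coefficient vectors of the cuts stay bounded (see Horst and Tuy [7]). This is a condition on the flatness of the cones, which are themselves produced by earlier cuts. In computations the cuts tend to become shallow (cf. Zwart [17]).

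The remedies known to us change the cuts. Majthay and Whinston [10] add facial cuts. Porembski [13, 14] obtains finite algorithms by replacing the cone with a better one. Owen and Mehrotra [11] and Bienstock, Chen and Muñoz [4] prove convergence to the convex hull with cuts that use the whole relaxation rather than a single cone. Deeper cuts have been developed in [2, 6, 8, 9, 12, 15]. We know of no vertex rule that has been proved to make ordinary concavity cuts finite in a dimension $n\geqslant3$.

Our starting point is the cone decomposition of Porembski [12], in which lower-dimensional faces of cones take the place of the full cone. We use these faces only in the analysis. However flat a cone is, one of its faces of dimension $\lceil n/2\rceil$ is not flat, and the cut removes a piece of definite size from this face. For $n=3$ the face is a facet. Near its vertex, a cut therefore disposes of one old constraint while adding one new constraint. As long as we cut within a small ball, the number of constraints that matter there cannot grow. This controls the flatness of the best available cone.

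We obtain the following results.

* For $n=3$, every concave function and every tolerance $\epsilon>0$, a pure algorithm with ordinary concavity cuts finds and certifies an $\epsilon$-optimal solution after finitely many cuts (Theorem 5.1). No nondegeneracy is assumed.
* For $n=3$, a pure algorithm converges to $\operatorname{conv}(\mathrm P\cap\Omega)$, provided that K contains a ball around $x_0$ whose radius is a positive continuous function of $x_0\notin\Omega$ (Theorem 4.1). For general $n$ the same holds if every cone that is used has a uniformly non-flat facet.

We do not remove the last hypothesis for $n\geqslant 4$, so the question remains open there.

Section 2 examines the faces of a cone. Section 3 describes a procedure for cutting within a ball. It is applied to problem (1) in Section 4 and to concave minimization in Section 5. Section 6 discusses the limits of the results.

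## 2. Cones and Their Faces

Throughout, $n\geqslant2$, and $\|\cdot\|$ is the Euclidean norm. Polytopes need not be full-dimensional, and their descriptions may contain redundant constraints.

DEFINITION 2.1. Let $x_0$ be a vertex of P. Let $A_0x\leqslant b_0$ consist of $n$ linearly independent constraints of P that are binding at $x_0$.

1. The cone
$$\mathrm C=\{x\mid A_0x\leqslant b_0\}=x_0+\operatorname{cone}(u_1,\dots,u_n),\qquad \|u_k\|=1,$$
is a *vertex cone* of P. Its edges are numbered so that all constraints of $A_0x\leqslant b_0$ except the $k$th are binding along $u_k$.
2. For $\emptyset\neq I\subseteq\{1,\dots,n\}$ let $\mathrm C_I=x_0+\operatorname{cone}(u_k\mid k\in I)$. The *pointedness* of this face is
$$\pi(\mathrm C_I)=\min\{\|u\|\mid u\in\operatorname{conv}(u_k\mid k\in I)\}.$$
By $\pi'(\mathrm C)$ we denote the largest pointedness of a facet of C.
3. For $\delta>0$, an inequality $h^T(x-x_0)\geqslant1$ is a *$\delta$-cut* for C if $h^Tu_k\leqslant1/\delta$ for $k=1,\dots,n$.

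The intersection cut is determined by $h^Tu_k=1/\tau_k$, where $\tau_k=\sup\{\tau\mid x_0+\tau u_k\in\mathrm K\}$ and $1/\infty=0$. If K contains the ball of radius $\delta$ around $x_0$, this is a $\delta$-cut. So is every cut that reaches at least as far along each edge.

LEMMA 2.1. *A $\delta$-cut for* C *eliminates every $x\in\mathrm C_I$ with $\|x-x_0\|<\delta\,\pi(\mathrm C_I)$.*

*Proof.* Write $x-x_0=\sum_{k\in I}\lambda_ku_k$ with $\lambda_k\geqslant0$, and let $\lambda=\sum_{k\in I}\lambda_k$. Then $\|x-x_0\|\geqslant\lambda\,\pi(\mathrm C_I)$. Hence $\lambda<\delta$, and $h^T(x-x_0)\leqslant\lambda/\delta<1$. □

The pointedness of C itself can be arbitrarily small. This is not so for all its faces. The choice of signs in the following proof is the one used by Bang [3] for the plank problem.

THEOREM 2.1. *Let* C *be a vertex cone in $\mathbf R^n$.*

1. C *has a face of dimension at least $\lceil n/2\rceil$ whose pointedness is at least $1/n$.*
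2. *If $n\leqslant3$, then $\pi'(\mathrm C)>1/2$.*

*Proof.* 1. Choose signs $\varepsilon_k\in\{-1,1\}$ that maximize the norm of $s=\sum_k\varepsilon_ku_k$. From $\|s-2\varepsilon_ku_k\|^2\leqslant\|s\|^2$ we get $\varepsilon_ku_k^Ts\geqslant1$ for all $k$. At least $\lceil n/2\rceil$ of the signs agree. Let $I$ be the set of these indices. Every $u\in\operatorname{conv}(u_k\mid k\in I)$ satisfies $|u^Ts|\geqslant1$. Since $\|s\|\leqslant n$, it follows that $\|u\|\geqslant1/n$.

2. For $n=2$ the facets are rays and have pointedness 1. For $n=3$, linear independence gives
$$0<\|u_1+u_2+u_3\|^2=3+2\sum_{k<l}u_k^Tu_l .$$
Thus $u_k^Tu_l>-1/2$ for some $k\neq l$. The point of the segment $[u_k,u_l]$ nearest to the origin is its midpoint. Therefore $\pi(\mathrm C_{\{k,l\}})^2=(1+u_k^Tu_l)/2>1/4$. □

EXAMPLE 2.1. Let P be the product of $\lfloor n/2\rfloor$ regular $q$-gons and, for odd $n$, an interval. At each vertex, every polygon contributes two edge directions whose midpoint has norm $\sin(180^\circ/q)$. Any set of more than $\lceil n/2\rceil$ edges contains such a pair. Since $q$ can be arbitrarily large, the dimension in Theorem 2.1 cannot be increased. In particular, for $n\geqslant4$ there is no positive lower bound on $\pi'(\mathrm C)$ that depends only on $n$.

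## 3. Cutting Within a Ball

DEFINITION 3.1. Let B be a closed ball.

1. A constraint of P is *active in* B if it is binding at some point of $\mathrm P\cap\mathrm B$. The number of such constraints in the given description of P is denoted by $N(\mathrm P,\mathrm B)$.
2. By $\mathrm E(\mathrm P,\mathrm B)$ we denote the set of unit vectors $c$ for which $c^Tx$ is minimized over P at some vertex lying in B.

LEMMA 3.1. *Let $\kappa>0$, and let* B *have diameter at most $\kappa\delta$. Let* C *be a vertex cone of* P *with vertex $x_0\in\mathrm B$ and $\pi'(\mathrm C)>\kappa$. If $\mathrm P^+$ is obtained from* P *by adding a $\delta$-cut for* C, *then*
$$N(\mathrm P^+,\mathrm B)\leqslant N(\mathrm P,\mathrm B).$$

*Proof.* Choose $k$ such that $\pi(\mathrm C_I)>\kappa$ for $I=\{1,\dots,n\}\setminus\{k\}$. The $k$th constraint of C is binding at $x_0$, so it is active in B before the cut.

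Let $x$ be any point of $\mathrm P\cap\mathrm B$ at which this constraint is binding. Then $x\in\mathrm C_I$ and $\|x-x_0\|\leqslant\kappa\delta<\delta\,\pi(\mathrm C_I)$. By Lemma 2.1 the cut eliminates $x$. Hence the constraint is no longer active in B afterwards.

An inactive constraint cannot become active, and only one constraint is added. □

Let $\sigma$ be the uniform probability measure on the unit sphere of $\mathbf R^n$. There is a constant $\gamma_n$ such that

$$\sigma\{c\mid |c^Tu|<\eta\}\leqslant\gamma_n\eta \tag{2}$$

for all unit vectors $u$ and all $\eta>0$. For $n=3$ the variable $c^Tu$ is uniformly distributed on $[-1,1]$, so we can take $\gamma_3=1$.

LEMMA 3.2. *Suppose that every vertex cone* C *of* P *with vertex in* B *satisfies $\pi(\mathrm C)<\eta$. Then*
$$\sigma(\mathrm E(\mathrm P,\mathrm B))\leqslant\gamma_n\binom{N(\mathrm P,\mathrm B)}{n-1}\eta .$$

*Proof.* Let $c\in\mathrm E(\mathrm P,\mathrm B)$, and let $x_0\in\mathrm B$ be a minimizing vertex. By linear programming duality and Carathéodory's theorem, $-c$ is a nonnegative combination of linearly independent rows of $A$ that are binding at $x_0$. Extend them to $n$ linearly independent binding rows. The resulting vertex cone satisfies $c^Tu_k\geqslant0$ for all $k$.

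Some convex combination of the $u_k$ has norm less than $\eta$. Hence $0\leqslant c^Tu_k<\eta$ for some $k$. Up to its sign, $u_k$ is determined by $n-1$ constraints that are active in B. Thus $\mathrm E(\mathrm P,\mathrm B)$ is covered by at most $\binom{N(\mathrm P,\mathrm B)}{n-1}$ sets of the form appearing in (2). □

The following procedure takes a ball B and a threshold $\eta>0$. The choice among the admissible cones is arbitrary.

**Ball Clearing Procedure (BCP)**

> **While** the current polytope has a vertex cone C with vertex in B and $\pi(\mathrm C)\geqslant\eta$ **do**
>
> choose such a cone, derive a cut for it, and add the cut to the current polytope.

PROPOSITION 3.1. *Let* B *have radius $r\leqslant\kappa\delta/2$, and let BCP be started with a polytope described by $m$ constraints. Suppose that all cuts are $\delta$-cuts and that*

(F) *every cone* C *chosen by the procedure satisfies $\pi'(\mathrm C)>\kappa$.*

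*Then BCP stops after at most $(1+2r/(\delta\eta))^n$ cuts. The resulting polytope $\mathrm P'$, which may be empty, satisfies*

$$\sigma(\mathrm E(\mathrm P',\mathrm B))\leqslant\gamma_n\binom{m}{n-1}\eta. \tag{3}$$

*For $n\leqslant3$ and $\kappa=1/2$, condition* (F) *is always fulfilled.*

*Proof.* The current polytope is contained in each of its vertex cones. By Lemma 2.1, a cut therefore eliminates all points of the polytope at distance less than $\delta\eta$ from the chosen vertex. Hence the chosen vertices have pairwise distances at least $\delta\eta$. The open balls of radius $\delta\eta/2$ around them are disjoint and lie in a ball of radius $r+\delta\eta/2$. Comparing volumes gives the bound on the number of cuts.

By Lemma 3.1 we have $N(\mathrm P',\mathrm B)\leqslant m$. When BCP stops, $\mathrm P'$ fulfills the hypothesis of Lemma 3.2, and (3) follows. The last statement is part 2 of Theorem 2.1. □

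It is essential that $m$ in (3) is the number of constraints *before* the procedure. Decreasing $\eta$ may produce many more cuts, but these do not enter the estimate. The right-hand side can therefore be made as small as we wish.

## 4. Convergence to the Convex Hull

We return to problem (1) and make the following assumption on the cuts.

(A) There is a continuous function $\delta:\mathbf R^n\setminus\Omega\to(0,\infty)$ with the following property. For every vertex cone of the current polytope with vertex $x_0\notin\Omega$, the cut that we derive is a $\delta(x_0)$-cut and eliminates no point of $\mathrm P\cap\Omega$.

EXAMPLE 4.1. Intersection cuts fulfill (A) in the following cases.

1. For a reverse-convex constraint we have $\Omega=\mathbf R^n\setminus\operatorname{int}(\mathrm K)\neq\emptyset$. We use K itself and $\delta(x)=\operatorname{dist}(x,\Omega)$.
2. For an arbitrary closed set $\Omega\neq\emptyset$ we use, as in [4], the ball of radius $\delta(x_0)=\operatorname{dist}(x_0,\Omega)$ around $x_0$.
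3. For a mixed-integer program let $\delta(x)$ be the largest distance of an integer-constrained coordinate of $x$ from the integers. We use the slab between two consecutive integers in a coordinate that attains this maximum.

Fix $\kappa>0$, with $\kappa=1/2$ if $n\leqslant3$. We may assume $\mathrm P\not\subseteq\Omega$. Every point of $\mathrm P\setminus\Omega$ is the center of a closed ball B of positive radius such that

$$\mathrm B\cap\Omega=\emptyset\quad\text{and}\quad\operatorname{diam}(\mathrm B)\leqslant\kappa\min_{x\in\mathrm B}\delta(x). \tag{4}$$

The interiors of countably many of these balls cover $\mathrm P\setminus\Omega$. We arrange these balls in a sequence $\mathrm B_1,\mathrm B_2,\dots$ in which each occurs infinitely often.

**Vertex Selection Procedure (VSP)**

> set $\mathrm P_0:=\mathrm P$;
>
> **For** $j=1,2,\dots$ **do**
>
> let $m_j$ be the number of constraints of $\mathrm P_{j-1}$, and set $\eta_j:=1/(j\,m_j^{\,n-1})$;
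>
> apply BCP with $\mathrm B_j$ and $\eta_j$ to $\mathrm P_{j-1}$, and call the result $\mathrm P_j$;
>
> if $\mathrm P_j=\emptyset$, then stop.

VSP is a pure cutting plane algorithm.

THEOREM 4.1. *Let* (A) *hold. Suppose that $n\leqslant3$, or more generally that* (F) *holds in every call of BCP. Then*
$$\bigcap_j\mathrm P_j=\operatorname{conv}(\mathrm P\cap\Omega).$$
*In particular, if $\mathrm P\cap\Omega=\emptyset$, then VSP stops after finitely many cuts.*

*Proof.* By (4), Proposition 3.1 applies to the $j$th call with the constant $\min_{x\in\mathrm B_j}\delta(x)$. Hence every call is finite and

$$\sigma(\mathrm E(\mathrm P_j,\mathrm B_j))\leqslant\gamma_n/j. \tag{5}$$

Let $\mathrm P_\infty=\bigcap_j\mathrm P_j$. By (A) we have $\operatorname{conv}(\mathrm P\cap\Omega)\subseteq\mathrm P_\infty$. For the converse inclusion we may assume $\mathrm P_\infty\neq\emptyset$.

The support function of $\mathrm P_\infty$ is differentiable almost everywhere. Thus for $\sigma$-almost every $c$, the function $c^Tx$ has a unique minimizer $x(c)$ over $\mathrm P_\infty$. For such a $c$, let $x_j(c)$ be a minimizing vertex of $\mathrm P_j$. Every accumulation point of $(x_j(c))$ lies in $\mathrm P_\infty$ and has objective value at most $c^Tx(c)$. Therefore $x_j(c)\to x(c)$.

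Let B be one of the chosen balls. If $x(c)\in\operatorname{int}(\mathrm B)$, then $c\in\mathrm E(\mathrm P_j,\mathrm B)$ for all sufficiently large $j$. We apply Fatou's lemma along the infinitely many $j$ with $\mathrm B_j=\mathrm B$. By (5),
$$\sigma\{c\mid x(c)\in\operatorname{int}(\mathrm B)\}=0 .$$

The interiors of the countably many balls cover $\mathrm P\setminus\Omega$. Hence $x(c)\in\mathrm P\cap\Omega$ for almost every $c$. The compact convex sets $\mathrm P_\infty$ and $\operatorname{conv}(\mathrm P\cap\Omega)$ thus have the same support function almost everywhere, and by continuity everywhere. So they are equal.

If $\mathrm P\cap\Omega=\emptyset$, the nested compact sets $\mathrm P_j$ have empty intersection, and so one of them is empty. □

## 5. Concave Minimization

We now consider the problem

$$\min\{f(x)\mid x\in\mathrm P\}, \tag{6}$$

where $f:\mathbf R^3\to\mathbf R$ is concave and $\mathrm P\subseteq\mathbf R^3$ is a polytope of diameter $D>0$. Given $\epsilon>0$, we look for an $\epsilon$-optimal solution, that is, a point $\hat x\in\mathrm P$ with $f(\hat x)\leqslant f(x)+\epsilon$ for all $x\in\mathrm P$.

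Since $f$ is continuous and P is compact, there is a $\delta$ with $0<\delta\leqslant D$ such that

$$f(y)\geqslant f(x)-\epsilon\qquad\text{whenever } x\in\mathrm P\text{ and }\|y-x\|\leqslant\delta. \tag{7}$$

Let $\hat x\in\mathrm P$ be the best point found so far. Before cutting at a vertex $x_0$, we replace $\hat x$ by $x_0$ if $f(x_0)<f(\hat x)$. A local search may be used to improve $\hat x$ further. We then derive the ordinary concavity cut, which is the intersection cut for
$$\mathrm K=\{x\mid f(x)\geqslant f(\hat x)-\epsilon\}.$$
By (7) this is a $\delta$-cut. Since $\delta$ is the same at all vertices, the balls can be chosen in a way that gives an explicit bound.

**Initialization:** Choose a point $o\in\mathrm P$. Set $\hat x:=o$, $\mathrm P_0:=\mathrm P$ and $j:=1$.

**Step 1:** Find a vertex $z_j$ of $\mathrm P_{j-1}$ farthest from $o$. Let $\mathrm B_j$ be the closed ball of radius $\delta/4$ around $z_j$. Let $m_j$ be the number of constraints of $\mathrm P_{j-1}$, and set
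$$\eta_j:=\frac{\delta^2}{512\,D^2m_j^2}.$$

**Step 2:** Apply BCP with $\mathrm B_j$, $\eta_j$ and ordinary concavity cuts to $\mathrm P_{j-1}$, and call the result $\mathrm P_j$. If $\mathrm P_j=\emptyset$, then stop. Otherwise set $j:=j+1$ and go to Step 1.

THEOREM 5.1. *For every polytope $\mathrm P\subseteq\mathbf R^3$ of diameter $D>0$, every concave $f:\mathbf R^3\to\mathbf R$ and every $\epsilon>0$, this algorithm stops with an $\epsilon$-optimal solution $\hat x$ of* (6). *It calls BCP at most $(1+128D^2/\delta^2)^3$ times. The $j$th call derives at most $(1+256D^2m_j^2/\delta^2)^3$ cuts.*

*Proof.* The bound for a single call follows from Proposition 3.1 with $\kappa=1/2$ and $r=\delta/4$. To bound the number of calls, we put
$$\xi=\frac{r^2}{4D}=\frac{\delta^2}{64D},\qquad \theta=\frac{r}{4D}=\frac{\delta}{16D},$$
so that $\eta_j=\theta^2/(2m_j^2)$. We claim that

$$\|y-z_j\|>\xi\qquad\text{for all }y\in\mathrm P_j. \tag{8}$$

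Suppose that some $y\in\mathrm P_j$ satisfies $\|y-z_j\|\leqslant\xi$. Write $z_j-o=Rw$, where $\|w\|=1$ and $0\leqslant R\leqslant D$. By the choice of $z_j$, every $x\in\mathrm P_j$ satisfies $\|x-o\|\leqslant R$. This is equivalent to

$$\|x-z_j\|^2\leqslant 2R\,w^T(z_j-x). \tag{9}$$

Let $c$ be a unit vector with $\|c+w\|\leqslant\theta$. Let $x$ be a vertex of $\mathrm P_j$ that minimizes $c^Tx$, and let $d=\|x-z_j\|$. Since $c^T(x-z_j)\leqslant c^T(y-z_j)\leqslant\xi$, we have
$$w^T(z_j-x)=c^T(x-z_j)-(c+w)^T(x-z_j)\leqslant\xi+\theta d .$$
Together with (9) this gives
$$d^2\leqslant2D(\xi+\theta d)=\tfrac12r^2+\tfrac12rd .$$
Hence $d\leqslant r$, that is, $x\in\mathrm B_j$.

Thus $\mathrm E(\mathrm P_j,\mathrm B_j)$ contains the spherical cap $\{c\mid\|c+w\|\leqslant\theta\}$, which has measure $\theta^2/4$. On the other hand, (3) yields
$$\sigma(\mathrm E(\mathrm P_j,\mathrm B_j))\leqslant\binom{m_j}{2}\eta_j<\frac{\theta^2}{4}.$$
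This contradiction proves (8).

By (8), the points $z_1,z_2,\dots$ have pairwise distances greater than $\xi$. They lie in the ball of radius $D$ around $o$. Comparing volumes, their number is at most
$$(1+2D/\xi)^3=(1+128D^2/\delta^2)^3 .$$
Therefore the algorithm stops.

At that time every $x\in\mathrm P$ has been eliminated by some cut. A concavity cut eliminates from its cone only points of the current set K. Since $f(\hat x)$ never increases, the final point $\hat x$ satisfies $f(x)\geqslant f(\hat x)-\epsilon$ for all $x\in\mathrm P$. □

If $D/\delta$ is fixed, the total number of cuts is thus bounded by a polynomial in the initial number $m$ of constraints. The degree of this polynomial depends on $D/\delta$. Some dependence on $m$ is unavoidable for every vertex rule.

EXAMPLE 5.1. Let $f(x)=-\|x\|^2$, and fix $\epsilon\in(0,3]$. The unit sphere in $\mathbf R^3$ can be covered by $m$ caps $\{c\mid a_i^Tc\geqslant1-t_0\}$, where $\|a_i\|=1$ and $t_0=O(1/m)$. The polytope
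$$\mathrm P=\{x\mid a_i^Tx\leqslant1-t_0,\ i=1,\dots,m\}$$
lies between the balls of radii $1-t_0$ and 1 around the origin. Here $D/\delta$ can be kept bounded independently of $m$. Moreover, K always lies in the ball of radius 2, so $\tau_k\leqslant3$ for every edge.

Suppose that the current polytope contains the ball of radius $1-t$, where $t<1$. Consider any vertex cone, with vertex $x_0$. Each of its unit outer normals $a$ satisfies $a^Tx_0\geqslant1-t$, and hence $\|a-x_0\|^2\leqslant2t$. The unit outer normal $a_*$ of the concavity cut is a normalized positive combination of these normals, so it satisfies the same two inequalities.

The edge direction $u_1$ is orthogonal to one of the normals $a$. Therefore $|a_*^Tu_1|\leqslant\|a_*-a\|\leqslant2\sqrt{2t}$. The cut reads $a_*^Tx\leqslant a_*^T(x_0+\tau_1u_1)$, and its right-hand side is at least
$$1-t-6\sqrt{2t}\geqslant1-10\sqrt t .$$

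Let $t_i=100\,(t_0/100)^{2^{-i}}$. By induction, after $i$ cuts the polytope still contains the ball of radius $1-t_i$, as long as $t_i<1$. Every pure algorithm with ordinary concavity cuts therefore needs at least $\log_2\ln m-O(1)$ cuts to eliminate P.

## 6. Scope of the Results

Theorems 4.1 and 5.1 use only the validity of the cuts and the inequalities $h^Tu_k\leqslant1/\delta$. They remain true if each intersection cut is replaced by a single valid cut that reaches at least as far along every edge. This includes cuts obtained by negative edge extension [6] or by Konno's deepening [9], and those decomposition cuts [12] that have this property.

The vertices are selected by their position and by the shape of their cones. We make no claim about algorithms that cut only at local optima, such as those tested in [12]. Our rules also inspect all vertex cones in a ball, and in $\mathbf R^3$ problem (6) can of course be solved by enumerating vertices. The theorems say what convexity cuts alone can certify. They do not provide a fast algorithm.

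For $n\geqslant4$, Theorem 4.1 shows that VSP can fail only if it uses a cone all of whose facets have pointedness at most $\kappa$. By Example 2.1 there are polytopes in which every vertex cone is of this kind. Whether a suitable choice of vertices always overcomes such cones is not settled here.
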